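\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\RS}{\mathcal{R}_S}
\newcommand{\RU}{\mathcal{R}_U}
\newcommand{\cF}{\mathcal{F}}
\allowdisplaybreaks

\title{A Short Proof of the Capacity Region of Symmetric PIR with User-Side Common Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In symmetric private information retrieval (SPIR) with user-side common randomness, $N\geq 2$ non-colluding databases store the same $K\geq 2$ messages and share a pool of keys. The user holds a uniformly random subset of the pool, and the databases are not told which. Wang and Ulukus found the zero-error capacity region of download cost, server-side randomness and user-side randomness. We give a short, self-contained proof of their theorem over any field with at least three elements, with user privacy evaluated over the random subset. The four inequalities of the region come from two upper and two lower bounds on a single entropy, and both lower bounds are instances of one inequality. The two corner points are attained by one-line answer formulas, in which the user queries the points of a random axis-parallel line in $\mathbb{Z}_N^K$.
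\end{abstract}

\section{Introduction}
Private information retrieval (PIR) lets a user fetch one of $K$ messages from $N$ replicated databases while hiding its index from each of them \cite{CKGS}. Symmetric PIR (SPIR) also hides the other messages from the user, and for this the databases need shared keys \cite{GIKM}. Sun and Jafar showed that the least download per message symbol is $1+\frac1N+\dots+\frac1{N^{K-1}}$ for PIR \cite{PIR} and $\frac{N}{N-1}$ for SPIR \cite{SPIR}.

Wang and Ulukus \cite{WU} discovered that this gap closes when the user holds a random part of the keys, and they found the entire tradeoff.\footnote{Our comparisons and equation numbers refer to the arXiv paper \cite{WU}. We have not consulted the text of the journal version \cite{WUJ}.} Their converse consists of ten lemmas. Six are stated without proof, as extensions of steps in \cite{PIR} and \cite{SPIR}, and each of the other four derives one inequality. Their scheme takes the recursively built query tables of \cite{PIR}, assigns keys level by level, and then permutes and cycles the keys. We know of no simpler proof in the literature.

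In this paper, we prove the same theorem from basic properties of entropy. The converse follows one quantity: the entropy left in the answers once the desired message is known. Both the excess download and the keys unknown to the user must be at least this large. Hence the bounds on download and on randomness need no separate derivations. One inequality, applied with two choices of conditioning, then does the work of both the PIR and the SPIR converse. For achievability, a closed formula replaces the tables, and every constraint can be checked directly for all $N$ and $K$.

Several ingredients are borrowed. Exchanging the desired index at one database, and the recursion over messages, are due to Sun and Jafar \cite{PIR,SPIR}. Guo, Zhou and Tian \cite{GZT} apply such exchanges to the whole answer vector, without user-side keys, and relate the resulting randomness bound to Shannon's cipher system. Queries in $\mathbb{Z}_N^K$ with dummy zero symbols are due to Tian, Sun and Chen \cite{TSC}, and a masked form of their code appears in \cite{GZT}. Without its keys, our second scheme consists of all shifts of their code. It has the parameters of the locally decodable code in \cite{LDC}, and we claim no novelty for this unmasked code. Giving equal keys to equal interference, and spending the user's keys on symbols free of interference, is the idea of \cite{WU}. What we add is the reduction of the converse to one quantity and one inequality, the explicit key assignment, and a justification of time-sharing within a single pool of keys.

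\section{Problem Formulation}
We use the setting of \cite{WU}. That paper assumes a sufficiently large field $\mathbb{F}_q$; here $q\geq3$ suffices. Logarithms are to base $q$. Every database stores independent messages $W=(W_1,\dots,W_K)$, each uniform on $\mathbb{F}_q^L$, and a pool $\RS=(S_1,\dots,S_{u+v})$ of independent uniform symbols, called keys. The user holds a uniformly random $u$-subset $T$ of $[u+v]$, the keys $\RU=(S_i)_{i\in T}$, and private randomness $\cF$. The other $v$ keys, in order of index, form $\RS\backslash\RU$. The variables $W,\RS,T,\cF$ are mutually independent.

Let $Y=(\cF,T,\RU)$ be all that the user knows initially. Then
\begin{align}
I(W;Y,\RS)=0,\quad I(\RS;Y)=u,\quad H(\RS|Y)=v. \label{indep}
\end{align}

To retrieve $W_k$, the user sends database $n$ a query $Q_n^{[k]}$, which is a function of $Y$. The answer $A_n^{[k]}$ is a function of $(Q_n^{[k]},W,\RS)$, and its length is fixed by the query. Write $A^{[k]}$ for the $N$ answers together, and $W_{\bar k}$ for the messages other than $W_k$. For all $k,k',n$, a scheme must satisfy reliability, user privacy and database privacy:
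\begin{align}
H(W_k|Y,A^{[k]})&=0, \label{rel}\\
(Q_n^{[k]},A_n^{[k]},W,\RS)&\sim(Q_n^{[k']},A_n^{[k']},W,\RS), \label{up}\\
I(W_{\bar k};Y,A^{[k]})&=0. \label{dp}
\end{align}
The distributions in \eqref{up} include the randomness of $T$, as in \cite[Example~1]{WU}; see also Remark~\ref{rem:fixed}. A further condition, \cite[Eqn.~(11)]{WU}, is that the unknown keys stay secret:
\begin{align}
I(\RS\backslash\RU;Y,A^{[k]},W_k)=0. \label{kp}
\end{align}
Our schemes satisfy \eqref{kp} and our converse does not use it, so the results hold with or without it.

Let $D$ be the largest total number of symbols downloaded, and put
\begin{align}
d=\frac DL,\qquad \rho_S=\frac{u+v}{L},\qquad \rho_U=\frac uL.
\end{align}
The capacity region is the closure of the set of triples $(d,\rho_S,\rho_U)$ attained by schemes.

\section{Main Results}
\begin{theorem}[Wang and Ulukus \cite{WU}] \label{thm}
For $N\geq2$, $K\geq2$ and $q\geq 3$, the capacity region consists of the triples with $\rho_U\geq0$ and
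\begin{align}
& d \geq 1+\frac{1}{N}+\dots+\frac{1}{N^{K-1}}, \label{t1}\\
& \rho_S-\rho_U \geq \frac{1}{N}+\dots+\frac{1}{N^{K-1}}, \label{t2}\\
& \frac{N-1}{N}d+\rho_U \geq 1, \label{t3}\\
& \frac{N}{N-1}\rho_U+N\rho_S \geq \frac{N}{N-1}. \label{t4}
\end{align}
\end{theorem}

\begin{remark}
Let $\gamma=\frac1N+\dots+\frac1{N^{K-1}}$. Inequality \eqref{t3} says $(N-1)(d-1)\geq1-N\rho_U$, and \eqref{t4} says $(N-1)(\rho_S-\rho_U)\geq1-N\rho_U$. Thus \eqref{t1}--\eqref{t4} together are equivalent to
\begin{align}
\min\{d-1,\ \rho_S-\rho_U\}\geq\max\left\{\gamma,\ \frac{1-N\rho_U}{N-1}\right\}. \label{region}
\end{align}
We prove the theorem in this form.
\end{remark}

The same lemmas also give the single-database result of \cite{WU}.

\begin{corollary} \label{cor}
For $N=1$ and $K\geq2$, the capacity region is given by $d\geq K$, $\rho_S-\rho_U\geq K-1$ and $\rho_U\geq1$.
\end{corollary}

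\section{Motivating Example}
\begin{example}
Let $N=K=2$ and $L=4$, with three keys of which the user holds one. Index the symbols of $W_1=(a_x)$ and $W_2=(b_x)$ by $x\in\mathbb{Z}_2^2$. A query names a point $y$ and assigns the three keys to the three points $x\neq y$. For each such $x$, the database returns the assigned key, plus $a_x$ if $x_1\neq y_1$, plus $b_x$ if $x_2\neq y_2$. A user who wants $W_1$ queries two points that differ only in the first coordinate. Table~\ref{tab} shows one outcome. Up to labels, it is an entry of \cite[Table~II]{WU}.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
$x$ & DB1: $y=00$ & DB2: $y=10$\\
\hline
$00$ & -- & $a_{00}+S_1$\\
$10$ & $a_{10}+S_1$ & --\\
\hline
$01$ & $b_{01}+S_2$ & $a_{01}+b_{01}+S_2$\\
$11$ & $a_{11}+b_{11}+S_3$ & $b_{11}+S_3$\\
\hline
\end{tabular}
\medskip
\caption{Answers when the user holds $S_1$ and wants $W_1$.}
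\label{tab}
\end{table}

On the queried line $\{00,10\}$, no symbol of $W_2$ appears and the known key is used. Off the line, an unknown key hides $W_2$ and cancels by subtraction. Given $W_1$ and $S_1$, what remains of the answers is $b_{01}+S_2$ and $b_{11}+S_3$. These two symbols account for both $D-L=2$ and $v=2$. The converse measures this remainder in an arbitrary scheme.
\end{example}

\section{Converse Proof}
Fix a scheme with $N\geq1$ and $K\geq2$, and define
\begin{align}
\Delta_k=H(A^{[k]}|Y,W_k),\qquad \Delta=\max_k\Delta_k.
\end{align}
We show that $\Delta/L$ lies between the two sides of \eqref{region}. Note that \eqref{indep} and \eqref{rel} give
\begin{align}
H(A^{[k]}|Y)=H(A^{[k]},W_k|Y)=L+\Delta_k. \label{split}
\end{align}

\begin{lemma}[Upper bounds on $\Delta$] \label{lem:upper}
$\Delta\leq\min\{D-L,\ v\}$.
\end{lemma}
\begin{Proof}
The left side of \eqref{split} is at most $D$. By \eqref{rel} and \eqref{dp}, $W_{\bar k}$ is independent of $(Y,A^{[k]},W_k)$. Since $(Y,W,\RS)$ determines the answers, $\Delta_k=H(A^{[k]}|Y,W)\leq H(\RS|Y)=v$.
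\end{Proof}

\begin{lemma}[Changing the desired message] \label{lem:switch}
For all $k,k'$ and every function $Z$ of $(W,\RS)$,
\begin{align}
\frac1N H(A^{[k']}|Y,Z)\leq H(A^{[k]}|Y,Z)+I(W,\RS;Y|Z). \label{switch}
\end{align}
\end{lemma}
\begin{Proof}
The queries are functions of $Y$, so $H(A^{[k']}|Y,Z)\leq\sum_n H(A_n^{[k']}|Q_n^{[k']},Z)$. By \eqref{up}, the $n$th term equals
\begin{align}
&H(A_n^{[k]}|Q_n^{[k]},Z)\notag\\
&\quad=H(A_n^{[k]}|Y,Z)+I(A_n^{[k]};Y|Q_n^{[k]},Z)\\
&\quad\leq H(A^{[k]}|Y,Z)+I(W,\RS;Y|Q_n^{[k]},Z),
\end{align}
where we used that $(Q_n^{[k]},W,\RS)$ determines $A_n^{[k]}$. As $Q_n^{[k]}$ is a function of $Y$, the chain rule shows that the last term is at most $I(W,\RS;Y|Z)$.
\end{Proof}

\begin{lemma}[Lower bounds on $\Delta$] \label{lem:lower}
$\Delta\geq\gamma L$ and $(N-1)\Delta\geq L-Nu$.
\end{lemma}
\begin{Proof}
Let $h_k=H(A^{[k]}|Y,\RS,W_{1:k})$. For $k<K$, take $k'=k+1$ and $Z=(\RS,W_{1:k})$ in \eqref{switch}. The mutual information vanishes by \eqref{indep}. Decoding $W_{k+1}$ as in \eqref{split} gives
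\begin{align}
Nh_k\geq H(A^{[k+1]}|Y,\RS,W_{1:k})=L+h_{k+1}.
\end{align}
Since $h_K\geq0$, it follows that $\Delta\geq\Delta_1\geq h_1\geq\gamma L$.

Next choose $k'$ with $\Delta_{k'}=\Delta$, any $k\neq k'$, and $Z=W_k$. The mutual information is now $u$ by \eqref{indep}, so
\begin{align}
N(\Delta+u)\geq H(A^{[k']}|Y,W_k)\stackrel{\eqref{dp}}{=}H(A^{[k']}|Y)\stackrel{\eqref{split}}{=}L+\Delta.
\end{align}
This is the second bound.
\end{Proof}

Lemmas~\ref{lem:upper} and \ref{lem:lower} give \eqref{region} for $N\geq2$. For $N=1$, they give the three inequalities of Corollary~\ref{cor}. This completes the converse. The keys entered only through \eqref{indep}, so it holds for any $\RS$ and $Y$ jointly independent of the messages, with $u=I(\RS;Y)$ and $u+v=H(\RS)$.

\begin{remark} \label{rem:fixed}
The privacy condition \cite[Eqn.~(8)]{WU} could also be read with $T$ held fixed: for all $k,k',n$, each value of $T$ under $k'$ gives database $n$ the same distribution as some value of $T$ under $k$. The converse holds for this reading too. Replace each entropy $H(A^{[k]}|Y,\cdot)$ by its maximum over the values of $T$, and note that \eqref{indep}, \eqref{rel} and \eqref{dp} hold for each value. We do not claim this reading for our schemes, and the scheme of \cite{WU} does not satisfy it either. In Table~II there, with $T$ fixed, the lone symbol of $W_2$ can carry either of two keys when $W_1$ is desired, but only one when $W_2$ is desired.
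\end{remark}

\section{Achievability Proof}
Call $(L,D,v,u)$ \emph{feasible} if some scheme with these parameters satisfies \eqref{rel}--\eqref{kp}. We construct two corner points and then combine them.

In both constructions, the user draws $z$ uniformly from $G=\mathbb{Z}_N^K$ and sends database $n$ the point $y^{(n)}=z+ne_k$, where $e_k$ is the $k$th unit vector. Each $y^{(n)}$ is uniform on $G$ for every $k$. Together these points form a line $\ell$.

Both constructions also share one secrecy argument. For fixed $(\cF,T)$, the answers will be a function of
\begin{align}
(W_k,\ \RU,\ J+V), \label{pad}
\end{align}
where $V$ lists the $v$ unknown keys in some order, and $J$ is a function of $W_{\bar k}$ that is uniform on $\mathbb{F}_q^v$. Each of $J$ and $V$ is then a one-time pad for the other. Hence \eqref{pad} is independent of $W_{\bar k}$, which gives \eqref{dp}, and it is independent of $V$, which gives \eqref{kp}.

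\begin{lemma}[SPIR corner] \label{lem:A}
$(N-1,N,1,0)$ is feasible.
\end{lemma}
\begin{Proof}
Write the symbols of $W_j$ as $W_j(1),\dots,W_j(N-1)$. Fix $\alpha\in\mathbb{F}_q\backslash\{0,1\}$ and set $W_j(0)=\alpha W_j(1)$. The query is just the point $y$, so \eqref{up} holds. The answer is
\begin{align}
\sum_{j=1}^K W_j(y_j)+S_1.
\end{align}
The user thus receives $W_k(i)+J+S_1$ for all $i\in\mathbb{Z}_N$, where $J=\sum_{j\neq k}W_j(z_j)$. Since $\alpha\neq1$, the difference of the answers for $i=1$ and $i=0$ reveals $W_k(1)$. This gives $J+S_1$ and then all of $W_k$. Since $\alpha\neq0$, $J$ is uniform, and \eqref{pad} applies.
\end{Proof}

\begin{lemma}[PIR corner] \label{lem:B}
The following tuple is feasible:
\begin{align*}
\big((N-1)N^K,\ N(N^K-1),\ N^K-N,\ N-1\big).
\end{align*}
\end{lemma}
\begin{Proof}
Arrange $W_j$ in an array $W_j(x,i)$ with rows $x\in G$ and columns $i\in\mathbb{Z}_N$. Set $W_j(x,x_j)=0$, and fill the other $(N-1)N^K$ entries with the message symbols. A query is a point $y$ and a bijection $\sigma:G\backslash\{y\}\to[N^K-1]$. Its answer is
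\begin{align}
\sum_{j=1}^K W_j(x,y_j)+S_{\sigma(x)},\qquad x\in G\backslash\{y\}. \label{answer}
\end{align}
The user draws a uniform bijection $\tau$ from $G\backslash\ell$ onto the complement of $T$. For each $n$, it extends $\tau$ to $\sigma_n$ by a uniform bijection from $\ell\backslash\{y^{(n)}\}$ onto $T$, and sends $(y^{(n)},\sigma_n)$.

Given $z$, the bijection $\sigma_n$ is uniform among all bijections, because $T$ is a uniform subset. So each query is uniform and independent of $(W,\RS)$, which proves \eqref{up}.

Put $J_x=\sum_{j\neq k}W_j(x,z_j)$. There are two kinds of rows.
\begin{enumerate}
\item \emph{Rows $x\in\ell$:} Here $x_j=z_j$ for all $j\neq k$, so $J_x=0$. For each $i\neq x_k$, the user receives $W_k(x,i)$ plus a key that it holds.
\item \emph{Rows $x\notin\ell$:} The user receives $W_k(x,i)+J_x+S_{\tau(x)}$ for every $i\in\mathbb{Z}_N$. Subtracting the value for $i=x_k$ leaves $W_k(x,i)$.
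\end{enumerate}
This proves \eqref{rel}. If $x\notin\ell$, then $x_j\neq z_j$ for some $j\neq k$, so $J_x$ contains a message symbol. Different rows use different symbols. Hence $J=(J_x)_{x\notin\ell}$ is uniform, and \eqref{pad} applies with $V=(S_{\tau(x)})_{x\notin\ell}$.
\end{Proof}

Time-sharing needs a short argument, because $T$ is a uniform subset of the whole pool.

\begin{lemma}[Time-sharing] \label{lem:sum}
A sum of two feasible tuples $(L_i,D_i,v_i,u_i)$, $i=1,2$, is feasible.
\end{lemma}
\begin{Proof}
Split each message into parts of lengths $L_1$ and $L_2$. The user draws a partition $(P_1,P_2)$ of the key indices uniformly, subject to $|P_i|=u_i+v_i$ and $|P_i\cap T|=u_i$. It attaches the partition to every query, and runs scheme $i$ on the $i$th message parts with pool $P_i$ and fresh private randomness.

The partition does not depend on $k$, $W$ or $\RS$. Given the partition, $T\cap P_1$ and $T\cap P_2$ are independent uniform subsets, by symmetry. A database therefore sees two independent runs whose distributions do not depend on $k$, which gives \eqref{up}. Given $(\cF,T)$, the two runs involve independent messages and keys, so \eqref{rel}, \eqref{dp} and \eqref{kp} carry over as well.
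\end{Proof}

We can now finish the proof of Theorem~\ref{thm}. Lemmas~\ref{lem:A} and \ref{lem:B} have $\rho_U=0$ and $\rho_U=N^{-K}$, respectively, and both satisfy
\begin{align}
d-1=\rho_S-\rho_U=\frac{1-N\rho_U}{N-1}. \label{edge}
\end{align}
By Lemma~\ref{lem:sum}, \eqref{edge} is attained for every rational $\rho_U\in[0,N^{-K}]$. The tuples $(0,1,0,0)$, $(0,0,1,0)$ and $(0,0,0,1)$ describe a dummy download or an unused key, and are trivially feasible. Adding them raises $d$, $\rho_S-\rho_U$ and $\rho_U$ separately, by any rational amounts.

Take a rational triple satisfying \eqref{region} with $\rho_U\geq0$, and let $r=\min\{\rho_U,N^{-K}\}$. Since $\gamma=\frac{1-N\cdot N^{-K}}{N-1}$, the right side of \eqref{region} equals $\frac{1-Nr}{N-1}$. The triple is therefore reached by such additions from the point of \eqref{edge} with user-side randomness $r$. Rational triples are dense in the region, so Theorem~\ref{thm} follows.

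For Corollary~\ref{cor}, take $L=u=1$ and $K$ keys, as in \cite[Example~1]{WU}. The user draws a permutation $\sigma$ of $[K]$ uniformly subject to $\sigma(k)\in T$, sends it, and receives $W_j+S_{\sigma(j)}$ for all $j$. The query is a uniform permutation, $W_k$ is decodable, and \eqref{pad} applies with $J=W_{\bar k}$. So $(1,K,K-1,1)$ is feasible, and the same additions give the rest of the region.

\begin{thebibliography}{9}
\bibitem{CKGS}
B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan.
Private information retrieval.
\emph{Journal of the ACM}, 45(6):965--981, 1998.

\bibitem{GIKM}
Y.~Gertner, Y.~Ishai, E.~Kushilevitz, and T.~Malkin.
Protecting data privacy in private information retrieval schemes.
In \emph{ACM STOC}, pages 151--160, 1998.

\bibitem{PIR}
H.~Sun and S.~A. Jafar.
The capacity of private information retrieval.
\emph{IEEE Trans. on Info. Theory}, 63(7):4075--4088, 2017.

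\bibitem{SPIR}
H.~Sun and S.~A. Jafar.
The capacity of symmetric private information retrieval.
\emph{IEEE Trans. on Info. Theory}, 65(1):322--329, 2019.

\bibitem{WU}
Z.~Wang and S.~Ulukus.
Symmetric private information retrieval with user-side common randomness.
arXiv:2105.05807, 2021.

\bibitem{WUJ}
Z.~Wang and S.~Ulukus.
Symmetric private information retrieval at the private information retrieval rate.
\emph{IEEE Journal on Selected Areas in Information Theory}, 2022.

\bibitem{GZT}
T.~Guo, R.~Zhou, and C.~Tian.
On the information leakage in private information retrieval systems.
\emph{IEEE Trans. on Info. Forensics and Security}, 15:2999--3012, 2020.

\bibitem{TSC}
C.~Tian, H.~Sun, and J.~Chen.
Capacity-achieving private information retrieval codes with optimal message size and upload cost.
\emph{IEEE Trans. on Info. Theory}, 65(11):7613--7627, 2019.

\bibitem{LDC}
H.~Sun and S.~A. Jafar.
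On the capacity of locally decodable codes.
arXiv:1812.05566, 2018.
\end{thebibliography}

\end{document}
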